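# Stationary-Point Path Integral Diffusion: With a Suitable Energy, Every Distribution Is Sampled Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic Path Integral Diffusion (H-PID) steers a noisy state toward a posterior *mean*, which is an integral over the whole state space. Behjoo and Chertkov conjectured that the posterior *mode*, found by optimization, may be enough. We prove that it is enough once the energy is changed. For **every** probability distribution on $\mathbb R^d$ there is a single time-independent energy, lower semicontinuous and possibly infinite-valued, whose mode-driven diffusion ends exactly in that distribution. For compactly supported targets the result extends to smooth anharmonic potentials, forces and gauge fields, under boundedness assumptions, and to nondegenerate state-dependent noise. The change of energy is necessary in general. With the target's own energy, exactness at arbitrarily low temperatures singles out Gaussians among real-analytic, strongly convex energies with bounded Hessian. We prove that the modified energy exists, but give no efficient method for computing it.

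## Extended Abstract

The optimal control of H-PID comes from a Schrödinger equation in imaginary time. Its stationary-point approximation replaces that equation by classical mechanics. At each instant the controller finds the best noise-free path to the final time and follows it, while the noise keeps pushing the state off that path.

We show that the resulting error in the final distribution can be removed by changing the **terminal cost alone**. No time-dependent correction, importance weight or small-noise limit is needed. For the uniform harmonic potential this holds without any assumption on the target, which may be discrete, fractal or heavy-tailed.

We also describe the error made when the energy $E$ is left unchanged. If $E$ is locally Lipschitz and the sampler converges, the output density is $e^{-2E}$ times a positive, continuously differentiable function. Kinks of the energy are therefore sampled at **half the intended temperature**.

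## Why, What, How, and What Not

***Why:*** Evaluating the exact drift of a diffusion sampler requires integration over the state space. Optimization is often much easier than integration. Section V B of [1] therefore proposes to replace the integral by a Legendre–Fenchel transform of the energy, and conjectures that this may suffice.

***What:*** We read the conjecture as a question about exactness. Which distributions can a drift of Legendre–Fenchel form produce, and when does it produce the Gibbs distribution of the energy it was given?

***How:*** Convexity of the Legendre–Fenchel transform gives a comparison with Brownian motion that is uniform over all energies. A fixed-point argument handles finitely supported targets, and the uniform comparison lets us pass to arbitrary ones.

***What Not:*** We do not prove that the modified energy is unique or regular. We make no claim about running time and report no experiments.

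## I. Theoretical Contributions

An **energy** is a lower semicontinuous function $E:\mathbb R^d\to(-\infty,+\infty]$ that is bounded below and not identically $+\infty$. Additive constants in $E$ play no role.

For the potential $V=\beta|x|^2/2$ with $\beta\ge0$, put

$$
b(t)=\frac{\sqrt\beta}{\sinh((1-t)\sqrt\beta)},\qquad
\tau(t)=\sqrt\beta\left(\coth((1-t)\sqrt\beta)-\coth\sqrt\beta\right),
$$

with limits understood at $\beta=0$. The H-PID of [1] is

$$
dx=b(t)\left(\hat x(t;x)-x\cosh((1-t)\sqrt\beta)\right)dt+dW,\qquad x(0)=0. \tag{1}
$$

The weighted state $\hat x$ is the mean of the density proportional to $\exp(b\,x\cdot y-\tau|y|^2/2-E(y))$. The **stationary-point diffusion** is Eq. (1) with this mean replaced by the mode. (The formula displayed in Section V B of [1] omits the term linear in $x$ and is scaled differently. We substitute the mode directly into the exact control.)

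Define

$$
\Phi_\tau(\theta)=\max_y\left\{\theta\cdot y-\frac\tau2|y|^2-E(y)\right\},\qquad \tau>0, \tag{2}
$$

and let $M_\tau(\theta)$ be a measurably chosen maximizer. For each $\tau$ it is unique for almost every $\theta$.

We have $\tau'=b^2$ and $b'=b^2\cosh((1-t)\sqrt\beta)$. Hence, in the clock $\tau$, the variable $\theta=b(t)x(t)$ satisfies

$$
d\theta_\tau=M_\tau(\theta_\tau)\,d\tau+dB_\tau,\qquad \theta_0=0, \tag{3}
$$

where $B$ is a Brownian motion. This is stochastic localization [2] with the mode in place of the mean, and it does not involve $\beta$. Since $\tau/b\to1$ as $t\to1$, the final sample is

$$
X=x(1)=\lim_{\tau\to\infty}\theta_\tau/\tau .
$$

The drift may be singular at $\tau=0$. A **run** is a continuous process starting at $0$ that is a weak solution of Eq. (3) on $[\tau_0,\infty)$ for every $\tau_0>0$. Lemma 1 shows that all runs for a given $E$ have the same law. We say that $E$ **generates** $\mu$ if a run exists, the limit $X$ exists almost surely, and $X$ has law $\mu$.

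**Theorem 1 (Every target).** *Every Borel probability measure $\mu$ on $\mathbb R^d$ is generated by some energy $E$. The same $E$ works for all $\beta\ge0$. If $\mu$ has finite support, $E$ can be taken infinite off the support, with $0\le E(y)\le\log(1/\mu\{y\})$ on it.*

Our second result concerns the forced model of [1], with force $f$, gauge field $A$ and potential $V$. Let $K$ be compact and let $\phi:K\to[0,\infty]$ be a terminal cost. The noise-free problem is

$$
\begin{aligned}
S(t,x)&=\min_{\gamma(t)=x,\ \gamma(1)\in K}\left\{\int_t^1L(r,\gamma,\dot\gamma)\,dr+\phi(\gamma(1))\right\},\\
L(t,x,v)&=\tfrac12|v-f|^2+V+A\cdot v .
\end{aligned} \tag{4}
$$

Its optimal feedback is $u=-\nabla S-A$. We apply this feedback to the noisy system

$$
dx=(f+u)\,dt+\sigma(t,x)\,dW . \tag{5}
$$

**Theorem 2 (Forced model).** *Let $f,A,V$ be $C^2$ on $[0,1]\times\mathbb R^d$, and assume:*

- *$f$, $A$ and their first two $x$-derivatives are bounded;*
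- *$V$ is bounded below and has bounded second $x$-derivatives;*
- *$\sigma$ is bounded and Lipschitz, with bounded inverse.*

*Let $x(0)$ have any law with finite second moment, and let $\mu$ be any probability measure on a compact set $K$. Then there is a lower semicontinuous $\phi:K\to[0,\infty]$ with minimum $0$ such that the solution of Eq. (5) converges almost surely as $t\to1$, and $x(1)$ has law $\mu$.*

Path integral control [3] needs the noise covariance to match the control cost. Theorem 2 does not need this condition, and it uses no Green functions.

The next two theorems show that the energy in Theorem 1 cannot in general be taken to be $-\log p_{\rm target}$.

**Theorem 3 (Half temperature).** *Let $E$ be finite and locally Lipschitz, and suppose that it generates $\mu$. Then $\mu$ has density $g\,e^{-2E}$, where $g>0$ and $g\in C^{1,\eta}_{\rm loc}$ for every $\eta<1$. In particular, $E$ can generate its own Gibbs law $e^{-E}/Z$ only if $E\in C^{1,\eta}_{\rm loc}$.*

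**Theorem 4 (Rigidity).** *Let $E\in C^2$ satisfy $\alpha I\le\nabla^2E\le\alpha' I$ with $\alpha>0$. Assume that $E$ is real-analytic, or that its Hessian at the minimizer is a multiple of $I$. If $E/T$ generates the law proportional to $e^{-E/T}$ along a sequence $T\to0$, then $E$ is quadratic. Conversely, strongly convex quadratic energies are exact at every $T>0$.*

## II. From Theory to Algorithms

**Sampling from data.** Suppose $\mu$ is uniform on $y^{(1)},\dots,y^{(n)}$. The H-PID drift is a softmax over all the data. By Theorem 1 it can be replaced by one weighted nearest-neighbor query, with fixed offsets $E(y^{(j)})\in[0,\log n]$.

Two points show why the energy has to change. Take $d=1$, $E(0)=0$, $E(1)=\Delta\ge0$, and $E=\infty$ elsewhere. The process $D=\theta_\tau-\tau/2-\Delta$ solves $dD=\frac12\operatorname{sign}(D)\,d\tau+dB$. It reaches $0$ with probability $e^{-\Delta}$, and then escapes to either side with equal probability. To give the point $1$ mass $m\le\frac12$, one needs $\Delta=\log\frac1{2m}$. The Gibbs value is $\log\frac{1-m}{m}$.

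**Finitely many steps.** The energy can also absorb the discretization error. Fix $0<\tau_1<\dots<\tau_N$ and independent standard Gaussian vectors $\xi_k$, and set

$$
\begin{aligned}
\theta^{(1)}&=\sqrt{\tau_1}\,\xi_1,\\
\theta^{(k+1)}&=\theta^{(k)}+(\tau_{k+1}-\tau_k)M_{\tau_k}(\theta^{(k)})+\sqrt{\tau_{k+1}-\tau_k}\,\xi_{k+1}.
\end{aligned} \tag{6}
$$

**Proposition 5.** *For every such grid and every compactly supported $\mu$, there is an energy for which $M_{\tau_N}(\theta^{(N)})$ has law $\mu$.*

For $N=1$ this is the existence part of Brenier's theorem [4] with a Gaussian source.

**Sampling from a given energy.** One can instead keep the energy and correct by a weight. The following is a version of the Elworthy–Truman formula [5], used for importance sampling in [6]. We include it because the proof of Theorem 4 needs it.

**Proposition 6.** *Let $E\in C^2$ satisfy $\alpha I\le\nabla^2E\le\alpha'I$ with $\alpha>0$, and $\min E=0$. Put*

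$$
\Lambda=\frac12\int_0^\infty\left[\operatorname{tr}\big(\tau I+\nabla^2E(M_\tau(\theta_\tau))\big)^{-1}-\frac d{1+\tau}\right]d\tau . \tag{7}
$$

*Let $\mathsf Q$ be the law of the run and $\mathsf P_y$ the law of $(\tau y+B_\tau)_{\tau\ge0}$. Then*

$$
e^{\Lambda}\,\mathsf Q=(2\pi)^{-d/2}\int e^{-E(y)}\,\mathsf P_y\,dy . \tag{8}
$$

*In particular, $Z=(2\pi)^{d/2}\,\mathbb E_{\mathsf Q}e^\Lambda$, and $E$ generates the density $(2\pi)^{-d/2}e^{-E(y)}\,\mathbb E_{\mathsf P_y}e^{-\Lambda}$.*

## III. Theory: The Basic Harmonic Model

This section proves Theorem 1. Write $\mathsf W$ for Wiener measure and $\mathcal F_\tau$ for the natural filtration on path space.

The function $\Phi$ is finite and jointly convex on $(0,\infty)\times\mathbb R^d$. Each maximizer in Eq. (2) gives a subgradient. Hence, almost everywhere,

$$
\nabla\Phi=M,\qquad \partial_\tau\Phi=-\tfrac12|M|^2 . \tag{9}
$$

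We also use the Moreau envelope:

$$
E_s(z)=\min_y\left\{E(y)+\frac{|z-y|^2}{2s}\right\},\qquad
\Phi_\tau(\theta)=\frac{|\theta|^2}{2\tau}-E_{1/\tau}(\theta/\tau). \tag{10}
$$

If $E\ge0$ and $E(y_0)<\infty$, comparing the maximizer with $y_0$ gives

$$
|M_\tau(\theta)-\theta/\tau|\le|y_0-\theta/\tau|+\sqrt{2E(y_0)/\tau}. \tag{11}
$$

Thus the drift has linear growth for $\tau\ge\tau_0>0$. From any such starting time, Eq. (3) has a unique weak solution, given by Girsanov's formula [7, Sec. 5.3].

We use the following facts about $\Gamma$-convergence on $\mathbb R^d$ [8, Chs. 6–8].

- Every sequence of functions has a $\Gamma$-convergent subsequence, and the limit is lower semicontinuous.
- $\Gamma$-convergence is preserved by adding continuous functions that converge locally uniformly.
- For an equi-coercive sequence, minima converge, and cluster points of minimizers are minimizers of the limit.

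### A. Comparison with Brownian Motion

**Lemma 1.** *Let $\inf E=0$ and let $\mathsf Q$ be the law of a run. For every $\tau>0$,*

$$
\mathsf Q\le e^{\Phi_\tau(\theta_\tau)}\,\mathsf W\quad\text{on }\mathcal F_\tau . \tag{12}
$$

*Any two runs have the same law.*

*Proof.* Let $\theta$ be a Brownian motion started at time $\tau_0>0$, and apply Itô's formula to a mollification of $\Phi$. The second-order term is nonnegative by convexity. The first derivatives converge almost everywhere and are locally bounded. By Eq. (9), the limit is

$$
\Phi_\tau(\theta_\tau)-\Phi_{\tau_0}(\theta_{\tau_0})\ \ge\ \int_{\tau_0}^\tau M\cdot d\theta-\frac12\int_{\tau_0}^\tau|M|^2\,dr .
$$

The right side is the logarithm of the Girsanov density of Eq. (3).

Let $F\ge0$ be a continuous, compactly supported function of the path at finitely many times in $(0,\tau]$, one of which is $\tau$. For $\tau_0$ smaller than all these times,

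$$
\mathbb E_{\mathsf Q}[F\mid\mathcal F_{\tau_0}]\le e^{-\Phi_{\tau_0}(\theta_{\tau_0})}\,h(\tau_0,\theta_{\tau_0}).
$$

Here $h(\tau_0,\theta)$ is the expectation of $Fe^{\Phi_\tau}$ for Brownian motion started at $(\tau_0,\theta)$. It is continuous at $(0,0)$.

As $\tau_0\to0$ we have $\theta_{\tau_0}\to0$, so Eq. (2) gives $\liminf\Phi_{\tau_0}(\theta_{\tau_0})\ge-\inf E=0$. The conditional expectations are bounded, so the reverse Fatou lemma gives $\mathbb E_{\mathsf Q}F\le h(0,0)$. A monotone class argument yields Eq. (12).

For uniqueness, let $\mathsf Q'$ be the law of another run and put $\bar{\mathsf Q}=(\mathsf Q+\mathsf Q')/2$. The two runs have the same conditional law given $\mathcal F_{\tau_0}$, for every $\tau_0>0$. Therefore $d\mathsf Q/d\bar{\mathsf Q}$ on $\mathcal F_\tau$ has an $\mathcal F_{0+}$-measurable version. Since $\bar{\mathsf Q}\ll\mathsf W$ on $\mathcal F_\tau$, Blumenthal's zero–one law makes this density constant. ∎

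Now invert time by setting $Y_s=s\,\theta_{1/s}$. Under $\mathsf W$, the process $Y$ is again a Brownian motion. By Eq. (10), the factor $e^\Phi$ cancels the Gaussian exponent in the density of $Y_s$. So for Borel sets $D\subset\mathbb R^d$ and Borel sets $G$ of paths,

$$
\mathsf Q\big(Y_s\in D,\ (Y_{s+r}-Y_s)_{r\ge0}\in G\big)\le(2\pi s)^{-d/2}\int_De^{-E_s(z)}dz\ \cdot\mathsf W(G). \tag{13}
$$

Because $E_s\ge0$, the right side is bounded independently of the energy. For the same reason, the density of $\theta_\tau$ is at most $(2\pi\tau)^{-d/2}$.

### B. Localization, Uniformly in the Energy

Put $\omega(s)=\sqrt s\,(1+|\log s|)$.

**Lemma 2.** *For all $R,\varepsilon>0$ there is $a=a(R,\varepsilon,d)$ such that, for every energy that generates a measure,*

$$
\mathsf Q\Big(|X|\le R,\ \ \sup_{\tau>0}\frac{|\theta_\tau-\tau X|}{\omega(\tau)}>a\Big)\le\varepsilon .
$$

*Proof.* Normalize $\inf E=0$. For $\lambda\ge1$ and $k\in\mathbb Z$, set

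$$
s_k=4^{-k},\qquad D_k=\sup_{s_k\le s\le4s_k}|Y_s-Y_{s_k}|,\qquad a_k=\lambda(1+|k|)2^{-k}.
$$

Then $\sum_{j>k}a_j\le3a_k$. Let $\mathcal B_k$ be the event that $|Y_{s_k}|\le R+1+3a_k$ and $D_k>a_k$. Equation (13) and the Brownian maximal inequality give

$$
\mathsf Q(\mathcal B_k)\le C_d\big((R+1)2^k+3\lambda(1+|k|)\big)^d\exp\left(-\frac{\lambda^2(1+|k|)^2}{6d}\right).
$$

Choose $\lambda$ so that these bounds sum over $k\in\mathbb Z$ to at most $\varepsilon$.

Suppose $|X|\le R$ and no $\mathcal B_k$ occurs. Since $Y_s\to X$ as $s\to0$, we have $|Y_{s_k}|\le R+1$ for all large $k$, and hence $D_k\le a_k$ for all large $k$. If $D_j\le a_j$ for all $j>k$, then $|Y_{s_k}-X|\le3a_k$, which forces $D_k\le a_k$. By downward induction, $D_k\le a_k$ for every $k$.

For $s\in[s_k,4s_k]$ it follows that $|Y_s-X|\le4a_k\le8\lambda\,\omega(s)$. Since $\tau\,\omega(1/\tau)=\omega(\tau)$, the lemma holds with $a=8\lambda$. ∎

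### C. Finitely Supported Targets

For compact $K$, let $\mathcal E(K)$ be the set of energies that have minimum $0$ and are infinite off $K$. It is sequentially compact under $\Gamma$-convergence.

**Lemma 3.** *Let $\Pi$ map $\mathcal E(K)$ to probability measures on $K$. Suppose that:*

1. *$\Pi(E^n)\to\Pi(E)$ weakly whenever $E^n$ $\Gamma$-converges to $E$;*
2. *$\Pi(E)$ is carried by $\{E<\infty\}$ whenever that set is finite.*

*Then $\Pi$ is onto.*

*Proof.* First let the target have masses $m_1,\dots,m_n$ at points $y^{(1)},\dots,y^{(n)}$. For $z$ in the probability simplex, put $E^z(y^{(j)})=\log(\max_iz_i/z_j)$, and $E^z=\infty$ elsewhere. Then $\pi_j(z)=\Pi(E^z)\{y^{(j)}\}$ is continuous in $z$, and $\pi_j(z)=0$ when $z_j=0$.

Consider the closed sets $C_j=\{z:\pi_j(z)\ge m_j\}$. If $z$ is supported on an index set $J$, then $\sum_{j\in J}\pi_j(z)=1\ge\sum_{j\in J}m_j$. Hence $z\in\bigcup_{j\in J}C_j$.

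The Knaster–Kuratowski–Mazurkiewicz lemma [9] states that closed sets covering every face in this way have a common point. At that point $\pi_j\ge m_j$ for all $j$, so $\pi=m$.

The range of $\Pi$ thus contains all finitely supported measures on $K$. By compactness and continuity it is closed, so it contains every probability measure on $K$. ∎

We apply the lemma to Eq. (3) with $K=\{y^{(1)},\dots,y^{(n)}\}$. The drift is bounded, so a run exists. Bounding the maximum in $e^{\Phi}$ by a sum, Lemma 1 gives

$$
\mathsf Q\le\sum_je^{-E(y^{(j)})}\,\mathsf P_{y^{(j)}} \tag{14}
$$

on every $\mathcal F_\tau$, and therefore on the whole path space. Under $\mathsf P_y$ we have $\theta_\tau/\tau\to y$. Consequently $X$ exists, lies in $K$, and satisfies

$$
\mathsf Q(X=y^{(j)})\le e^{-E(y^{(j)})}. \tag{15}
$$

This gives condition 2.

For condition 1, Eq. (14) shows that the point of $K$ nearest to $\theta_\tau/\tau$ equals $X$ with probability tending to $1$, uniformly in $E$. For fixed $\tau$, the relative entropy of $\mathsf Q^E$ with respect to $\mathsf Q^{E^n}$ on $\mathcal F_\tau$ is

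$$
\frac12\,\mathbb E_{\mathsf Q^E}\int_0^\tau|M_r(\theta_r)-M^n_r(\theta_r)|^2\,dr .
$$

It tends to $0$ by bounded convergence, because $M^n\to M$ almost everywhere and $\theta_r$ has a density. Pinsker's inequality then gives condition 1.

Lemma 3 proves Theorem 1 for finitely supported targets, and Eq. (15) gives the stated bound on $E$.

### D. Arbitrary Targets

Choose finitely supported $\mu_n\to\mu$ weakly. Let $E^n$ generate $\mu_n$, with $\min E^n=0$, run $\theta^n$ and sample $X^n$.

**The energies have a limit.** The $\mu_n$ are tight. By Lemma 2 there is a ball $D$ with $\mathbb P(\theta^n_1\in D)\ge\frac12$ for all $n$. Equation (13) at $s=1$ then gives points $z_n\in D$ with $E^n_1(z_n)\le C$. The corresponding minimizers $y_n$ in Eq. (10) are bounded and satisfy $E^n(y_n)\le C$.

Pass to a subsequence along which $E^n$ $\Gamma$-converges to some $E\ge0$. This limit is finite at any cluster point of $(y_n)$, so it is an energy.

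The quadratic term in Eq. (2) provides equi-coercivity, so $M^n\to M$ wherever the maximizer for $E$ is unique. By Eq. (11) with $y_0=y_n$, the $M^n$ are locally bounded uniformly in $n$. Hence $M^n\to M$ in $L^1_{\rm loc}((0,\infty)\times\mathbb R^d)$.

**The runs have a limit.** Given $\varepsilon>0$, there are $R$ and $a$ such that, for every $n$, with probability at least $1-\varepsilon$,

$$
|X^n|\le R\quad\text{and}\quad|\theta^n_\tau-\tau X^n|\le a\,\omega(\tau)\ \text{ for all }\tau>0. \tag{16}
$$

On this event the paths are uniformly small near $\tau=0$. On each interval $[\tau_0,\tau_1]\subset(0,\infty)$, they are Brownian paths plus a uniformly bounded drift. Thus $(X^n,\theta^n)$ is tight.

Pass to a further subsequence and use Skorokhod's representation, so that $(X^n,\theta^n)\to(X,\theta)$ almost surely, locally uniformly in $\tau$. Then $X$ has law $\mu$ and $\theta_0=0$.

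Condition (16) is closed, so the limit satisfies it with probability at least $1-\varepsilon$. Since $\omega(\tau)/\tau\to0$ as $\tau\to\infty$, we obtain $\theta_\tau/\tau\to X$ almost surely.

**The limit is a run for $E$.** Fix $0<\tau_0<\tau_1$ and a ball $D$. Let $\widetilde M$ be bounded and continuous. The densities of $\theta^n_\tau$, and hence of $\theta_\tau$, are at most $(2\pi\tau)^{-d/2}$. Restrict to the event that both paths stay in $D$ on $[\tau_0,\tau_1]$. On it, the expectation of

$$
\int_{\tau_0}^{\tau_1}|M^n_\tau(\theta^n_\tau)-M_\tau(\theta_\tau)|\,d\tau
$$

is at most

$$
C\|M^n-\widetilde M\|+C\|M-\widetilde M\|+o(1),
$$

with norms taken in $L^1([\tau_0,\tau_1]\times D)$. Let $n\to\infty$, then let $\widetilde M\to M$, and finally enlarge $D$. The integral tends to $0$ in probability.

Therefore $\theta_\tau-\theta_{\tau_0}-\int_{\tau_0}^\tau M_r(\theta_r)\,dr$ is the limit of the Brownian motions driving $\theta^n$. Its increments are Gaussian with the correct covariance and independent of the past of $\theta$, since both properties pass to the limit. So $\theta$ is a run, and $E$ generates $\mu$. This completes the proof of Theorem 1. ∎

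### E. Finitely Many Steps

We prove Proposition 5. Let $K$ be the support of $\mu$, and let $\Pi(E)$ be the law of $M_{\tau_N}(\theta^{(N)})$. The output always lies in $\{E<\infty\}$.

Let $E^n$ $\Gamma$-converge to $E$, and drive all the recursions (6) with the same $\xi_k$. Each $\theta^{(k)}$ has a density, so the maximizer for $E$ at that point is almost surely unique. By induction on $k$, the iterates and maximizers for $E^n$ converge almost surely to those for $E$. Lemma 3 applies. ∎

## IV. Theory: The Forced Model

We prove Theorem 2 by checking the hypotheses of Lemma 3 for the map from $\phi\in\mathcal E(K)$ to the law of $x(1)$. All constants in this section are independent of $\phi$.

### A. The Classical Action

The assumptions give $L\ge\frac14|v|^2-C_0$. Minimizers in Eq. (4) exist by the direct method. Put $\bar S=S+C_0+1$.

A straight path to a zero of $\phi$ shows that $\bar S\le C(1+|x|^2)/(1-t)$. A minimizer $\gamma$ satisfies $1+\frac14\int|\dot\gamma|^2\le\bar S$, and therefore

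$$
\operatorname{dist}(x,\{\phi<\infty\})\le\int_t^1|\dot\gamma|\,dr\le2\sqrt{(1-t)\bar S(t,x)}\le C(1+|x|). \tag{17}
$$

For $|h|\le1$, the path $\gamma(r)+h\frac{1-r}{1-t}$ starts at $x+h$ and has the same endpoint as $\gamma$. Expand its action in $h$, using

$$
\begin{gathered}
\partial_v^2L=I,\qquad|\partial_x\partial_vL|\le C,\qquad|\partial_x^2L|\le C(1+|v|),\\
|\partial_xL|+|\partial_vL|\le C(1+|x|+|v|).
\end{gathered}
$$

Together with Eq. (17), this gives

$$
S(t,x+h)\le S(t,x)+p\cdot h+\frac12\Big(\frac1{1-t}+C\bar S(t,x)\Big)|h|^2
$$

for a vector $p$ with $|p|\le C(1+|x|)/(1-t)$. Consequently,

$$
|\nabla S|\le\frac{C(1+|x|)}{1-t},\qquad\nabla^2S\le\Big(\frac1{1-t}+C\bar S\Big)I, \tag{18}
$$

where the second bound holds in the sense of distributions.

By dynamic programming [10, Ch. 6], $S$ is locally Lipschitz on $[0,1)\times\mathbb R^d$ and satisfies the Hamilton–Jacobi equation almost everywhere. In terms of the total drift $v=f-A-\nabla S$, that equation reads

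$$
\partial_tS+v\cdot\nabla S=-L(t,x,v)\le C_0-\tfrac14|v|^2 . \tag{19}
$$

### B. Convergence at the Final Time

On each interval $[0,t]$ with $t<1$, the drift has linear growth. So Eq. (5) has a unique weak solution there, by Girsanov's theorem, with finite second moments. By Krylov's estimate [11, Ch. 2], the process $(t,x(t))$ spends zero time in Lebesgue-null sets.

Apply Itô's formula to mollifications of $S$ and use Eqs. (18) and (19). With $m(t)=\mathbb E\,\bar S(t,x(t))$, we obtain

$$
m(t)+\frac14\mathbb E\int_0^t|v|^2dr\le C+C\log\frac1{1-t}+C\int_0^tm(r)\,dr .
$$

The logarithm is integrable on $[0,1]$, so Gronwall's inequality gives

$$
m(t)+\mathbb E\int_0^t|v|^2dr\le C\Big(1+\log\frac1{1-t}\Big). \tag{20}
$$

On the interval $[1-2^{-k},1-2^{-k-1}]$, the Cauchy–Schwarz inequality now gives $\mathbb E\int|v|\,dr\le C2^{-k/2}\sqrt{k+1}$. These bounds are summable, and $\sigma$ is bounded. Hence $x(1)$ exists almost surely, and

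$$
\mathbb E|x(1)-x(t)|\le C\,\omega(1-t). \tag{21}
$$

Equations (17) and (20) show that $x(1)$ lies in the closure of $\{\phi<\infty\}$. This is condition 2 of Lemma 3.

### C. Continuity in the Terminal Cost

Suppose $\phi^n$ $\Gamma$-converges to $\phi$. For $t<1$, the least action between fixed endpoints is continuous in the final point. Therefore $S^n\to S$ pointwise. The semiconcavity bound in Eq. (18) is locally uniform in $n$, so $\nabla S^n\to\nabla S$ almost everywhere.

On $[0,t]$ with $t<1$, the relative entropy of the path law for $\phi$ with respect to the path law for $\phi^n$ is

$$
\frac12\,\mathbb E\int_0^t|\sigma^{-1}(\nabla S-\nabla S^n)|^2dr .
$$

It tends to $0$ by Eq. (18) and dominated convergence. Thus the laws of $x(t)$ converge. By the uniform bound (21), the laws of $x(1)$ converge weakly. This is condition 1, and Lemma 3 proves Theorem 2. ∎

## V. Theory: Sampling with the Unmodified Energy

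### A. The Half-Temperature Law

We prove Theorem 3. Normalize $E\ge0$. As $s$ decreases to $0$, the process $Y_s$ is a diffusion with unit noise and drift $-\nabla E_s$, and $Y_0=X$.

Fix a ball $D$. For $z\in D$ and $s\le1$, the minimizer $y$ in Eq. (10) satisfies

$$
\frac{|z-y|^2}{2s}\le E(z)-E(y).
$$

So $y$ stays in a bounded set, and the local Lipschitz property bounds $|\nabla E_s(z)|=|z-y|/s$. Moreover $\partial_sE_s=-\frac12|\nabla E_s|^2$ almost everywhere. Thus $E_s(z)$ is Lipschitz on $[0,1]\times D$.

For $s<0$, set $E_s=E$ and continue the diffusion with drift $-\mathbf 1_D\nabla E$. On $(-1,1)\times D$, its marginals solve

$$
-\partial_s\rho=\tfrac12\Delta\rho+\nabla\cdot(\rho\nabla E_s).
$$

A nonnegative solution of this Fokker–Planck equation with bounded drift has a continuous density. Its spatial gradient lies in $L^q_{\rm loc}$ for all $q<\infty$, and it obeys the Harnack inequality [12, Chs. 6 and 8]. For $s>0$ the marginals charge every ball, by Girsanov's formula. Hence $\rho>0$ throughout.

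Put $g=\rho\,e^{2E_s}$. The equation becomes $-\partial_s\rho=\frac12\nabla\cdot(e^{-2E_s}\nabla g)$. Multiplying by the Lipschitz function $e^{2E_s}$ gives, in the weak sense,

$$
-\partial_sg-\tfrac12\Delta g=-\nabla E_s\cdot\nabla g-2(\partial_sE_s)\,g . \tag{22}
$$

No second derivative of the energy appears, and the right side is in $L^q_{\rm loc}$ for every $q<\infty$. Interior $L^q$ estimates for the heat equation and the parabolic Sobolev embedding [13] give $g(0,\cdot)\in C^{1,\eta}_{\rm loc}$ for all $\eta<1$.

Finally, if $\mu=e^{-E}/Z$, then $E=\log(Zg(0,\cdot))$, which has the same regularity. ∎

### B. The Exact Weight

We prove Proposition 6. Under its assumptions, $M$ is Lipschitz in $\theta$ uniformly in $\tau\ge0$, so the run exists. Also $\Phi$ is $C^2$, with $\Phi_0(0)=0$ and $\nabla^2\Phi=(\tau I+\nabla^2E(M))^{-1}$.

Let $\Lambda_\tau$ be the integral (7) stopped at $\tau$. Itô's and Girsanov's formulas give

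$$
e^{\Lambda_\tau}\,\mathsf Q=(1+\tau)^{-d/2}e^{\Phi_\tau(\theta_\tau)}\,\mathsf W\quad\text{on }\mathcal F_\tau .
$$

On $\mathcal F_\tau$, the right side of Eq. (8) has $\mathsf W$-density

$$
(2\pi)^{-d/2}\int e^{\theta_\tau\cdot y-\tau|y|^2/2-E(y)}\,dy .
$$

By the Hessian bounds, this lies between $(\tau+\alpha')^{-d/2}e^{\Phi_\tau}$ and $(\tau+\alpha)^{-d/2}e^{\Phi_\tau}$. The ratio of the two densities therefore tends to $1$ uniformly.

The integrand in Eq. (7) is $O((1+\tau)^{-2})$ uniformly over paths, so $\Lambda_\tau\to\Lambda$ uniformly. Testing against bounded functions of a finite piece of the path and letting $\tau\to\infty$ proves Eq. (8). The other claims follow because $X=y$ under $\mathsf P_y$. ∎

### C. Rigidity

We prove Theorem 4. For quadratic $E$ the weight $\Lambda$ is constant, which gives the converse statement. For the direct statement, normalize $\min E=0$.

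**The low-temperature limit.** Apply Proposition 6 to $E/T$ and substitute $\tau=r/T$. The output density is proportional to $e^{-E(y)/T}w_T(y)$, where

$$
w_T(y)=\mathbb E\exp\left(-\frac12\int_0^\infty\Big[\operatorname{tr}\big(rI+\nabla^2E(M_r(ry+\sqrt T B_r))\big)^{-1}-\frac d{1+r}\Big]dr\right).
$$

Here $M$ is the mode map of $E$. Exactness says that the continuous function $w_T$ is constant. By dominated convergence, $w_0$ is constant too.

For $s=1/r$, Eq. (10) gives

$$
\nabla^2E_s(y)=rI-r^2\big(rI+\nabla^2E(M_r(ry))\big)^{-1}.
$$

Changing variables, we find that

$$
2\log w_0(y)=\int_0^\infty\Big(\Delta E_s(y)-\frac d{1+s}\Big)ds\quad\text{is constant in }y. \tag{23}
$$

**A Liouville argument.** Condition (23) is invariant under translation, so put the minimizer at $0$. Let $H=\nabla^2E(0)$ and $q(y)=\frac12y\cdot Hy$. With $q_s$ the Moreau envelope of $q$, define

$$
D_s=E_s-q_s,\qquad U=\int_0^\infty D_s\,ds .
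$$

The Hessians of $E_s$ and $q_s$ both lie between $\frac\alpha{1+\alpha s}I$ and $\frac{\alpha'}{1+\alpha's}I$. So $\nabla^2D_s=O((1+s)^{-2})$ uniformly in $y$. Also $D_s$ vanishes at $0$ together with its first two derivatives.

It follows that $U$ is $C^2$, grows at most quadratically, and vanishes at $0$ together with its first two derivatives. By Eq. (23), $\Delta U$ is constant, hence equal to $\Delta U(0)=0$. Liouville's theorem makes $U$ a polynomial of degree at most two. Therefore

$$
\int_0^\infty D_s(y)\,ds=0\quad\text{for all }y. \tag{24}
$$

It remains to deduce that $\psi=E-q=D_0$ vanishes.

**Isotropic Hessian.** After multiplying $E$ by a constant, $H=I$ and $\nabla q_s=y/(1+s)$. Both envelopes satisfy $\partial_sF=-\frac12|\nabla F|^2$. Subtracting the two equations gives

$$
\partial_s\big[(1+s)D_s\big]=D_s-y\cdot\nabla D_s-\tfrac12(1+s)|\nabla D_s|^2 .
$$

Integrate over $s$. The first two terms on the right integrate to zero by Eq. (24), and $(1+s)D_s\to0$. Hence

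$$
\psi(y)=\frac12\int_0^\infty(1+s)|\nabla D_s(y)|^2\,ds\ \ge0 .
$$

Moreau envelopes preserve order, so $D_s\ge0$ for all $s$. Equation (24) forces $D_s=0$, and thus $\psi=0$.

**Analytic energy.** If $\psi\ne0$, let $\psi_k$ be its first nonzero homogeneous Taylor term, so $k\ge3$. Let $J_s(y)$ be the minimizer defining $E_s(y)$. Testing each envelope at the minimizer of the other gives

$$
\psi(J_s(y))\le D_s(y)\le\psi\big((I+sH)^{-1}y\big).
$$

Both arguments have norm at most $|y|/(1+\alpha s)$, and $J_s(\varepsilon y)/\varepsilon\to(I+sH)^{-1}y$ as $\varepsilon\to0$. Evaluate Eq. (24) at $\varepsilon y$, divide by $\varepsilon^k$, and use dominated convergence:

$$
\int_0^\infty\psi_k\big((I+sH)^{-1}y\big)\,ds=0 .
$$

In an eigenbasis of $H$, this integral multiplies each monomial of $\psi_k$ by a positive number. So $\psi_k=0$, a contradiction. ∎

## VI. Related Developments

### A. Exact Bridges

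Exact steering by a posterior mean goes back to Föllmer [14] and Dai Pra [15]. The harmonic case was solved in [1, 16], and guided and analytic versions were developed in [17, 18]. These constructions use the viscous Hamilton–Jacobi–Bellman equation and give the optimal control. Our controls use the inviscid equation. They reach the same final law, but we do not claim that they minimize the stochastic control cost.

### B. Classical Feedback and Optimal Transport

Diffusions driven by a classical action, and the Laplacian weight that corrects them, are due to Elworthy and Truman [5]. Vanden-Eijnden and Weare [6] recompute the classical control along the path to estimate rare events at small noise. Lemma 1 is a one-sided, nonsmooth form of the same computation. To our knowledge, the inverse problem of choosing the terminal cost so that no weight is needed had not been solved.

Without noise, transport by a Legendre–Fenchel map is Brenier's theorem [4], with the discrete version in [19]. Those problems have a convex variational formulation. We know of none for Eq. (3). We instead solve a discrete problem topologically and then pass to a limit, a strategy familiar from Alexandrov's work on convex surfaces [20].

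### C. Modes as Denoisers

Gribonval [21] showed that, at a fixed level of Gaussian noise, the posterior mean is the posterior mode for another penalty. That penalty depends on the noise level. Proximal diffusion models [22] likewise learn a proximal map for each level. Theorem 1 uses one function for all levels.

Habring, Falk, Zach and Pock [23] use the Moreau envelopes of a single energy, but run Langevin dynamics on them and rely on its mixing. Perturb-and-MAP [24] and randomize-then-optimize [25] also sample by optimization. Beyond Gaussian models, they generally need high-dimensional perturbations or a correction step to be exact.

## VII. Conclusions & Path Forward

The stationary-point form of the H-PID drift can produce every probability distribution on $\mathbb R^d$. For compactly supported targets, under the assumptions of Theorem 2, a controller that plans as if there were no noise can still reach any prescribed final law. The terminal cost must in general differ from the one used by the exact stochastic control, as Theorems 3 and 4 show.

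Three questions remain open.

1. Is the generating energy unique up to a constant, and can it be learned efficiently?
2. Does a smooth positive density $p$ have a locally Lipschitz generating energy? By Theorem 3, any such energy equals $-\frac12\log p$ plus a continuously differentiable function.
3. Does Theorem 4 hold when exactness is assumed at only one temperature?
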